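# Noisy images with standard regions: how the minimax rate depends on the number of gray levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image on $[0,1]^d$, $d\ge2$, with at most $M$ unknown gray levels is observed with Gaussian noise at $n$ uniform random points. The error is the Hausdorff distance between the boundaries of the hypographs. The regions of the image are standard and their boundaries satisfy a box-counting bound, with constants that are lax enough in terms of $d$ and $M$. No separation between the levels is assumed. We prove that the minimax risk is $n^{-1/\kappa+o(1)}$ for an explicit $\kappa=\kappa(d,M)$, which increases strictly with $M$ from $d+2$ towards $d^2+2$. In the plane, $\kappa=4$ for $M=2$ and $\kappa=6-4/((M+1)(M-2))$ for $M\ge3$. The binwise median estimator of Baíllo and Cuevas attains the limiting exponent, which is therefore the best one valid for all these classes.

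*Keywords:* Set estimation; image analysis; minimax lower bounds; visual distance; moment matching.

*AMS Classification:* 62G05 (62C20, 62H35)

## 1 Introduction

Suppose that a picture made of finitely many regions of constant gray is inspected at $n$ random points. A good reconstruction may displace the edges slightly and alter the tones slightly, but it should neither lose a feature nor invent one. The Hausdorff distance between graphs expresses this requirement (see Marron and Tsybakov 1995; Cuevas and Fraiman 1998). It is natural to ask whether reconstruction in this sense becomes harder as the number of tones grows.

Baíllo and Cuevas (2006) give each bin of a grid the median of the marks observed in it. For exact marks, and regions with an interior cone condition, their Theorem 3 yields the rate $(\log n/n)^{1/d}$ for any number of tones. They also propose, without analysing it, a model with additive noise. For binary images they work with weaker shape restrictions, among them standardness and a box-counting bound on the boundary.

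The minimax theory of noisy images is developed in Korostelev and Tsybakov (1993). Boysen *et al.* (2009) study step functions of one variable in several metrics. Hütter and Rigollet (2016) obtain $L^2$ rates for piecewise constant images. Henneuse (2024) locates the jump set at the optimal rate $(\log n/n)^{1/d}$, under geometric regularity and a lower bound on the size of the jumps. Exponents depending on the number of components are known for finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020), where there is no geometry. We know of no result of that kind for images.

Here we determine how far a rate free of the number $M$ of tones can be carried. Such a rate exists if noise is added, and also if the cone condition is relaxed to standardness (Section 2). If both changes are made, then even under the box-counting bound *each new tone changes the minimax exponent*. For sufficiently lax shape constants, the planar rates for $M=2,3,4,5,\dots$ are
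$$n^{-1/4},\quad n^{-1/5},\quad n^{-5/28},\quad n^{-9/52},\quad\dots,$$
up to factors $n^{o(1)}$, and the exponents tend to $1/6$. Section 3 proves the lower bound in every dimension $d\ge2$, by imitating one tone with a hierarchy of halftones made from the others. Section 4 constructs a matching estimator from products of bin averages at different resolutions.

## 2 Estimation of a Noisy Image. The Median Estimator

Let $d\ge2$ and $I=[0,1]^d$. An *image* is an upper semicontinuous (USC) function $z:I\to[0,1]$ with finitely many values, called *levels*. The sets $S^{(k)}$ on which it takes these values are its *regions*, and $\Gamma=\bigcup_k\partial S^{(k)}$. We observe
$$(X_i,Y_i),\qquad Y_i=z(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where the $X_i$ are uniform on $I$, the $\xi_i$ are $N(0,1)$, and all are independent. The loss is
$$d_{H^*}(\hat z,z)=d_H(\partial H_{\hat z},\partial H_z),\qquad H_z=\{(x,y):x\in I,\ 0\le y\le z(x)\},$$
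where $d_H$ is the Hausdorff distance. It never exceeds $\sqrt{d+1}$. An estimator may be randomized and may return any USC function from $I$ to $[0,1]$. Functions defined piece by piece are made USC by taking the largest adjacent value on common faces.

An *$h$-bin* is a cube of the regular grid of side $h$ in $I$. The side is always a power of 2, so all grids are nested. A bin is *pure* if $z$ is constant on it. The letters $c,C$ denote positive constants, independent of $n$ and $z$, which may change from line to line.

### 2.1 Shape restrictions

We use uniform versions of three conditions of Baíllo and Cuevas (2006), and keep their labels. Write $B(T,h)$ for the closed $h$-neighbourhood of $T$.

**(B1)** $\mathrm{Leb}(B(\Gamma,h))\le Lh$ for $0<h\le1$.

Up to constants, this says that $O(h^{-(d-1)})$ bins of side $h$ meet $\Gamma$. It implies that the impure $h$-bins have total measure at most $\sqrt d\,Lh$ when $h\le 1/\sqrt d$.

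**(B3)** (Standardness) $\mathrm{Leb}(S^{(k)}\cap B(x,h))\ge\delta h^d$ for all $k$, all $x\in S^{(k)}$ and $0<h\le1$.

**(B4)** (Interior cone) Every point of $\partial S^{(k)}$ is the vertex of a cone, of fixed height and opening, whose interior lies in $S^{(k)}$.

Let $\mathcal Z_M(\delta,L)$ be the class of images with at most $M$ levels which satisfy (B1) and (B3). Its minimax risk in model (1) is
$$\mathcal R_n=\inf_{\hat z}\ \sup_{z\in\mathcal Z_M(\delta,L)}E\,d_{H^*}(\hat z,z).$$

Say that $z'$ *brackets $z$ within $\epsilon$* if for every $x\in I$ there are $x',x''\in I\cap B(x,\epsilon)$ with $z'(x')-\epsilon\le z(x)\le z'(x'')+\epsilon$.

**Lemma 1:** *If two images bracket each other within $\epsilon>0$, then $d_{H^*}(z,z')\le2\epsilon$.*

*Proof:* Each point of $H_z$ is within $\sqrt2\epsilon$ of $H_{z'}$, and the same holds for their complements in $\mathbb R^{d+1}$. A ball of radius $2\epsilon$ centred on $\partial H_z$ thus meets both $H_{z'}$ and its complement, so it meets $\partial H_{z'}$. The argument is symmetric in $z$ and $z'$. $\square$

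### 2.2 Rates free of the number of levels

Let $\hat z_h$ be the estimator of Baíllo and Cuevas: on each $h$-bin it is the median of the marks, truncated to $[0,1]$ (and 0 if the bin is empty). The following elementary bounds serve as benchmarks. They are uniform over images with given shape constants.

**Theorem 1:**

a) *In model (1), under (B4), the risk of $\hat z_h$ with $h\asymp(\log n/n)^{1/(d+2)}$ is $O((\log n/n)^{1/(d+2)})$.*

b) *In model (1), under (B1) and (B3), the risk of $\hat z_h$ with $h\asymp(\log n/n)^{d/(d^2+2)}$ is $O((\log n/n)^{1/(d^2+2)})$.*

c) *If the marks are exact, then under (B3) alone some estimator has risk $O((\log n/n)^{1/d})$.*

*Proof:* a), b) By the Chernoff and Hoeffding inequalities, with probability $1-O(1/n)$ every bin has at least $nh^d/2$ points and the median of its noise variables is at most $e=C\sqrt{\log n/(nh^d)}$ in absolute value. On each bin $A$ we then have $\min_Az-e\le\hat z_h\le\max_Az+e$. Hence $z$ brackets $\hat z_h$ within $C(h+e)$.

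For the converse we need a pure bin of level $z(x)$ near each $x$. Under (B4) there is one within $Ch$. Under (B1) and (B3) one meets $B(x,\epsilon)$ as soon as $\delta\epsilon^d>\sqrt dLh$, so there is one within $Ch^{1/d}$. Now apply Lemma 1.

c) Paint one half of each $h$-bin with its largest mark and the other half with its smallest. There are $O(h^{-d})$ intersections of a region and a bin with measure at least $\delta3^{-d}h^d$. If $h$ is a large enough multiple of $(\log n/n)^{1/d}$, then with probability $1-O(1/n)$ each of them, and each bin, contains a sample point. By (B3), the region of any $x$ has such an intersection within $Ch$ of $x$. Lemma 1 applies again. $\square$

### 2.3 The critical exponent

Let $M\ge2$ and write $p=M-2$ from now on. We define $\kappa=\kappa(d,M)$ in two cases.

*Case I: $p<\binom d2$.* Put $\kappa=d+2M-2$. Note that $\kappa\le d^2$.

*Case II: $p\ge\binom d2$.* Put $\kappa=d^2+2-2v$, where $v$ is the smallest positive solution of
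$$\sum_{i=1}^p\min\{2,(2+di)v\}=d(d-1). \tag{2}$$

At $v=2/(d+2)$ the left side of (2) equals $2p$. So the solution exists, and each term of (2) is at least $(d+2)v$. Consequently
$$v\le\frac2{d+2}\le\frac12,\qquad pv\le\frac{d(d-1)}{d+2}<d-1. \tag{3}$$
Adding a term to (2) decreases $v$ strictly. Thus $\kappa$ increases strictly with $M$, starting at $d+2$ and tending to $d^2+2$. For $d=2$ and $M\ge3$ we get $1/v=\binom M2-1$, which gives the formula in the abstract.

## 3 A Lower Bound: Nested Halftones

We compare two random images with nearly equal moments, following the general method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Matching the moments at a single location is not enough here, because (B1) forces nearby sample points to see the same level most of the time. We therefore match joint moments at several locations.

### 3.1 Halftones with matching moments

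Assume $p\ge1$. Let $D>0$, let $u,\rho$ be small powers of 2, and put
$$t_l=D(1+u)^l,\qquad \rho_i=\rho u^i,\qquad 0\le l,i\le p.$$
The $\rho$-bins are called *cells*. A *recipe of depth $j$*, $0\le j\le p$, is a vector $(t_l;\theta_1,\dots,\theta_j)$ with $\theta_i\in[1/3,2/3]$. It produces a random picture $\zeta$ on a cell as follows. Paint the cell with $t_l$. Then, for each $1\le i\le j$, retain each $\rho_i$-bin of the cell with probability $\theta_i$ and otherwise erase it (paint it 0), all independently. This is a finite version of the random curdling of Mandelbrot (1974).

For a tuple $\mathbf x=(x_1,\dots,x_k)$, with repetitions allowed, let $k_i$ be the number of $\rho_i$-bins it occupies. Then $k_1\le\dots\le k_p\le k$, and if $\mathbf x$ lies in one cell,
$$E\prod_{a=1}^k\zeta(x_a)=t_l^k\prod_{i=1}^j\theta_i^{k_i}. \tag{4}$$
Call a tuple *critical* if $k-k_i\ge p+1-i$ for every $i=1,\dots,p$. Adding points to a critical tuple keeps it critical. Below, $C_K$ depends only on $d$, $M$ and $K$.

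**Lemma 2:** *Given an integer $K\ge1$, for all small $u$ there are finitely supported distributions $\pi_0,\pi_1$ on recipes such that:*

(i) *Under either distribution, depth $j$ has probability at most $C_Ku^j$.*

(ii) *$\pi_0$ never uses $t_p$, and $\pi_1$ gives probability at least $2^{-p}$ to the depth-0 recipe $(t_p)$.*

(iii) *For every tuple of $k\le K$ points in a cell,*
$$\Big|E_{\pi_1}\prod_a\zeta(x_a)-E_{\pi_0}\prod_a\zeta(x_a)\Big|\le C_KD^ku^p\,\mathbb I\{\mathbf x\text{ is critical}\}.$$

*Proof:* We use a divided-difference analogue of the Gončarov polynomials (see Kung and Yan 2003 for the classical ones). Put $y_j=((1+u)^j-1)/u$. For a polynomial $G(y)=\sum_{j=0}^pg_jy^{p-j}$ with $g_0=1$, let $\Delta_l(j)$ be its divided difference at the nodes $y_j,\dots,y_{j+l}$. Given any $(k_1,\dots,k_p)\in\{0,\dots,K\}^p$, determine $G$ by
$$\Delta_{p-i}(k_i)=0,\qquad i=1,\dots,p. \tag{5}$$
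A divided difference of order $p-i$ vanishes on lower powers, equals 1 on $y^{p-i}$, and is a polynomial in the nodes on higher powers. So the system (5) is triangular, $g_i$ depends only on $u$ and $k_1,\dots,k_i$, and $|g_i|\le C_K$.

We claim that $G(y_k)=0$ whenever $k_1\le\dots\le k_p\le k$ and the inequalities defining criticality do not all hold. Let $l\ge0$ be the smallest index with $k-k_{p-l}\le l$. If $l=0$, then $k=k_p$ and the claim is (5). Otherwise minimality gives $k_{p-s+1}\le k-s$ for $1\le s\le l$. In particular $k_{p-l}\le k_{p-l+1}\le k-l$, so $k_{p-l}=k-l$.

We show, for $s=l,l-1,\dots,0$, that $\Delta_s$ vanishes at all integers in $[k_{p-s},k-s]$. For $s=l$ this is (5). If it holds for some $s\ge1$, the recursion for divided differences makes $\Delta_{s-1}$ constant on $[k_{p-s},k-s+1]$. This interval contains $k_{p-s+1}$, where $\Delta_{s-1}$ vanishes by (5). This completes the induction, and $s=0$ gives the claim.

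Fix a set $\Theta$ of $K+1$ points in $[1/3,2/3]$. By inverting a Vandermonde matrix in each variable, we find signed measures $\nu_j$ on $\Theta^j$, of total variation at most $C_K$, with
$$\int\prod_{i\le j}\theta_i^{k_i}\,d\nu_j=g_j(k_1,\dots,k_j),\qquad 0\le k_1,\dots,k_j\le K.$$
Here $\nu_0$ is a unit mass. Writing $[t]$ for the unit mass at $t$, define a signed measure on recipes by
$$\mu=\sum_{j=0}^pu^j\sum_{l=0}^{p-j}(-1)^{p-j-l}\binom{p-j}l\,[t_l]\otimes\nu_j .$$
The integral of (4) with respect to $\mu$ is
$$D^k\sum_ju^j\big((1+u)^k-1\big)^{p-j}g_j=D^ku^pG(y_k).$$
For $k=0$ the claim shows that $\mu$ has total mass zero. Its positive and negative parts therefore have a common mass $Z$, and $|Z-2^{p-1}|\le C_Ku$. The level $t_p$ occurs only in the term $j=0$, with coefficient $+1$. Hence $\pi_1=\mu^+/Z$ and $\pi_0=\mu^-/Z$ satisfy (i)–(iii). $\square$

Fully independent choices would leave isolated specks and violate (B3). We avoid this with a variant of the polynomial construction of Joffe (1974).

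**Lemma 3:** *Given an integer $R\ge1$ and $\lambda>0$, for every $N\ge N_0(R,\lambda)$ there are uniform variables $U_1,\dots,U_N$ on $[0,1)$ such that any $R$ of them are independent and every subinterval of length $\lambda$ surely contains one of them.*

*Proof:* Let $U_j$ be the fractional part of $\sqrt2j^R+\sum_{l=0}^{R-1}\omega_lj^l$, with $\omega_l$ independent and uniform on $[0,1)$. Take distinct $j_1,\dots,j_R$ and a nonzero integer vector $(a_i)$. Some sum $\sum_ia_ij_i^l$ with $l<R$ is nonzero, so $E\exp(2\pi\mathrm i\sum_ia_iU_{j_i})=0$. This gives uniformity and independence.

By Weyl (1916), if $f$ is a real polynomial of degree $R$ with a fixed irrational leading coefficient, then $N^{-1}\sum_{j\le N}e^{2\pi\mathrm if(j)}\to0$ uniformly in the other coefficients. Apply this to the nonzero integer multiples of our polynomial. It shows that $(U_j)$ is equidistributed uniformly in $\omega$, which gives the last assertion. $\square$

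### 3.2 The minimax lower bound

**Theorem 2:** *Let $d,M\ge2$. There are $\delta_0,L_0>0$, depending only on $d$ and $M$, such that if $0<\delta\le\delta_0$ and $L\ge L_0$, then $n^{1/\kappa'}\mathcal R_n\to\infty$ for every $0<\kappa'<\kappa(d,M)$.*

*Proof:* It suffices to show that $\mathcal R_n\ge cn^{-1/\kappa'}$ for large $n$ whenever $\kappa'=\kappa-4\epsilon$ with $0<\epsilon\le1/2$. Let $r$ be the largest power of 2 not exceeding $n^{-1/\kappa'}$. We describe images through $\zeta=z-1/2$.

*Step 1: the frame.* Let $o$ be the centre of $I$ and $W=\{x:\|x-o\|_\infty\le r\}$. For $s=r,2r,4r,\dots,1/4$, divide the shell $\{s<\|x-o\|_\infty\le2s\}$ into $M$ concentric layers of equal thickness, one for each level. All our images have this frame and differ only on $W$.

If $M=2$, take the levels $0$ and $r$, and paint all of $W$ with one or the other. The Kullback–Leibler divergence between the two data laws is $n(2r)^dr^2/2\to0$. The frame estimates of Step 3 and the argument of Step 6 then finish the proof. So assume $p\ge1$.

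*Step 2: the two priors.* Choose powers of 2 such that $\rho\asymp r^d\log(1/r)$, and $u\asymp r^\epsilon$ in Case I, $u\asymp r^v$ in Case II. Put $D=r/u$, which tends to zero. The $M$ levels are $0,t_0,\dots,t_p$, and $t_p-t_{p-1}\ge r$.

Write $m_i=n\rho_i^d$ and $\bar m_i=\max(1,m_i)$. Let $\gamma=2$ in Case I and $\gamma=2v$ in Case II. For large $n$,
$$\bar m_0D^2\le r^\epsilon,\qquad \bar m_0r^2\le r^\gamma,\qquad nr^{d+2p}D^2\prod_{i=1}^p\bar m_i\to0. \tag{6}$$
Indeed, in Case I we have $m_0\to0$, and the last quantity is $O(r^{2\epsilon})$. In Case II we have $nD^2\le Cr^{4\epsilon-d^2}$, which gives the first two bounds and also $r^2\bar m_i\le Cr^{\min\{2,(2+di)v\}}$. The last assertion then follows from (2).

Fix integers $R>d^2/\gamma$ and $K>d^2/\epsilon$, and a power of 2, $\beta$, with $\beta^d-M\ge N_0(R,2^{-M})$. We take $R$ and $\beta$ to depend only on $d$ and $M$. For large $n$ we have $\beta u\le1$ and $\beta\rho=o(r)$.

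Call the $\beta\rho$-bins in $W$ *blocks*. Under the prior $\Pi_e$, $e=0,1$, the blocks are painted independently as follows.

- Reserve $M-1$ fixed cells and paint them $0,t_0,\dots,t_{p-1}$.
- Give the $j$-th remaining cell a recipe with law $\pi_e$, as a function of the variable $U_j$ of Lemma 3. For $e=1$, arrange that $U_j<2^{-p}$ yields the recipe $(t_p)$.
- When executing stage $i$ of a recipe, group the $\rho_i$-bins by the $\beta\rho_i$-bin containing them. Each group receives a fresh independent copy of $(U_j)$, and its $j$-th member is retained if $U_j<\theta_i$.

Every group then has a retained member and an erased member. Every block has a pure cell of each level used in $W$.

*Step 3: the shape restrictions.* For (B3) it is enough, by continuity, to consider points $x$ off the faces of the pieces. Suppose $x$ lies in a cell with recipe $(t_l;\theta_1,\dots,\theta_j)$. Let $i^*$ be the first stage at which $x$ is erased, or $j$ if there is none. The $\rho_{i^*}$-bin of $x$ is pure. For $i<i^*$ and $\beta\rho_{i+1}\le h\le\rho_i$, the property of the groups shows that each of the levels $0$ and $t_l$ fills a proportion at least $\beta^{-dp}$ of the $h$-bin of $x$. For $\beta\rho\le h\le r$, the property of the blocks gives the level of $x$ a proportion at least $\beta^{-d}$. The remaining values of $h\le r$ cost at most a further factor $\beta^{-d}$. Reserved cells behave like cells of depth 0.

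So the level of $x$ fills a proportion at least $\beta^{-dM}$ of every bin of side at most $r$ containing $x$. A point outside $W$ lies in a layer of thickness at least $c\|x-o\|$. These facts give (B3) for $h\le C\max(r,\|x-o\|)$. For larger $h$, the ball $B(x,h)$ contains a whole shell of size comparable to $h$. Hence (B3) always holds, with some $\delta_0(d,M)$.

For (B1), the frame contributes at most $C(h\sum_{s\ge h}s^{d-1}+h^d)\le Ch$. If $h>\rho$, then $\mathrm{Leb}(B(W,h))\le C(r^d+h^d)\le Ch$. If $h\le\rho$, a cell of depth $j$ contributes at most $Ch\rho^d/\rho_j$. So $W$ contributes at most $Ch\Sigma$, where
$$\Sigma=\rho^{d-1}\sum_{\text{cells}}u^{-\text{depth}}.$$
By Lemma 2(i), $E\Sigma\le C_Kr^d/\rho\to0$. Thus $\Sigma\le1$ with probability tending to one under both priors, and then (B1) holds with some $L_0(d,M)$.

*Step 4: moments in a block.* Call a tuple *crowded* if more than $R$ distinct points of it lie in one $\beta\rho_1$-bin. We claim that for $k\le K$ points in a block,
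$$\Big|\int\prod_a\zeta(x_a)\,d(\Pi_1-\Pi_0)\Big|\le C_KD^k\big(u^p\,\mathbb I\{\text{critical}\}+u^R\,\mathbb I\{k>R\}+\mathbb I\{\text{crowded}\}\big). \tag{7}$$

This is trivial for a crowded tuple. Otherwise no group has more than $R$ occupied members, so (4) holds in each cell, conditionally on the recipes. The conditional moment is $D^k\prod_A\phi_A$, a product over the occupied cells $A$. Reserved cells give bounded factors that are the same under both priors. For the other cells write $\phi_A=1+\psi_A$. By (4) and Lemma 2(i), $|\psi_A|\le C_K$ and $E|\psi_A|\le C_Ku$.

Expand $\prod(1+\psi_A)$. The expectation of a product of at most $R$ of the $\psi_A$ factorizes. Longer products occur only if $k>R$. Keeping $R$ of their factors and bounding the rest shows that their expectations are at most $C_Ku^R$ in absolute value. Therefore
$$\Big|E\prod_A\phi_A-\prod_AE\phi_A\Big|\le C_Ku^R\,\mathbb I\{k>R\}.$$
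By Lemma 2(iii), $E\phi_A$ differs between the priors by at most $C_Ku^p$, and does not differ unless the part of $\mathbf x$ in $A$ is critical. This proves (7).

Under $\Pi_0$, all recipes in the block have depth 0 with probability tending to one. There are at most $M^{\beta^d}$ such pictures, so one of them, $\zeta^*$, has probability at least $c$. Put
$$\Psi(\mathbf x)=\int\prod_a(\zeta-\zeta^*)(x_a)\,d(\Pi_1-\Pi_0).$$
The indicators in (7) can only increase when points are added, and $|\zeta^*|\le CD$. Expanding the product therefore shows that $|\Psi|$ also satisfies the bound (7).

*Step 5: the data laws are close.* Condition on the design, and suppose that a given block contains $N$ design points. Let $f_\zeta$ be the Gaussian density of their marks given $\zeta$, and let $f_0,f_1$ be its mixtures under the two priors. We have $f_0\ge cf_{\zeta^*}$ and
$$\int\frac{f_\zeta f_{\zeta'}}{f_{\zeta^*}}=\exp\sum_{X_i\in\text{block}}(\zeta-\zeta^*)(X_i)\,(\zeta'-\zeta^*)(X_i).$$
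Expanding the exponential gives
$$\mathrm{KL}(f_1,f_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le C\sum_{k\ge1}\frac1{k!}\sum_{\mathbf x}\Psi(\mathbf x)^2, \tag{8}$$
where $\mathbf x$ ranges over the $N^k$ tuples of design points in the block. Divergences add over the blocks, whose number is at most $C(r/\rho)^d\le r^{-d^2}$. We show that the sum of (8) over the blocks tends to zero in probability.

First take $k>K$. With probability tending to one, $N\le C\bar m_0\log(1/r)$ in every block. Since $|\Psi|\le2(CD)^k$, by (6) these terms total at most $Cr^{-d^2}(Cr^\epsilon\log(1/r))^{K+1}\to0$.

Next take $R<k\le K$. A block has on average at most $C_K\bar m_0^k$ tuples, and at most $C_K\bar m_0^ku^{dR}$ crowded ones. As $d\ge2$, the last two terms of (7) have expected total contribution at most
$$C_Kr^{-d^2}(\bar m_0D^2)^ku^{2R}\le C_Kr^{-d^2}(\bar m_0r^2)^R\le C_Kr^{\gamma R-d^2}\to0.$$

It remains to count the critical tuples with $k\le K$. For $a\ge2$, let the *rank* $i_a$ be the largest $i\in\{1,\dots,p\}$ such that $x_a$ shares a $\rho_i$-bin with an earlier entry, or 0 if there is none. Each successive entry is either a repetition or a new independent design point. Hence the expected number of tuples in a block with prescribed ranks is at most $C_Km_0\prod_{a\ge2}\bar m_{i_a}$.

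Exactly $k-k_i$ entries have rank at least $i$. So a critical tuple has $p$ different positions $a\ge2$ whose ranks are at least $1,2,\dots,p$ respectively. In particular $k\ge p+1$. The expected total contribution of the first term of (7) is thus at most
$$C_K(r/\rho)^d\,D^{2k}u^{2p}\,m_0\,\bar m_0^{\,k-p-1}\prod_{i=1}^p\bar m_i\le C_K\,nr^{d+2p}D^2\prod_{i=1}^p\bar m_i,$$
which tends to zero by (6). By Pinsker's inequality and bounded convergence, the total variation distance between the two data laws tends to zero.

*Step 6: separation.* Every image $z_1$ drawn from $\Pi_1$ takes the top level at some $x$ within $r/2$ of $o$. Every image $z_0$ drawn from $\Pi_0$ stays at least $r$ below that level in the interior of $W$. The point $(x,z_1(x))\in\partial H_{z_1}$ shows that $d_{H^*}(z_0,z_1)\ge r/2$. An estimate with error less than $r/4$ therefore identifies the prior. By Steps 3 and 5, every estimator has error at least $r/4$, with probability at least $1/2-o(1)$, on some image of $\mathcal Z_M(\delta_0,L_0)$. Hence $\mathcal R_n\ge r/9$ for large $n$. $\square$

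## 4 Attaining the Bound. Products of Bin Averages

To decide whether a level occurs in a small window, we estimate the integral of a polynomial in $z$ which vanishes at the lower levels. Each linear factor is estimated on its own grid. Products of estimators at different resolutions have been used for other nonlinear functionals (see Kerkyacharian and Picard 1996; Robins *et al.* 2008). Here the resolutions are dictated by the gaps between the levels.

**Theorem 3:** *For all $d,M\ge2$ and $\delta,L>0$ there is a randomized estimator $\hat z$, depending on these constants, such that*
$$\sup_{z\in\mathcal Z_M(\delta,L)}E\,d_{H^*}(\hat z,z)=O\big((\log n/n)^{1/\kappa(d,M)}\big).$$

*Proof:* Let $r$ be the smallest power of 2 with $n\ge C_0r^{-\kappa}\log(1/r)$. Put
$$N=r^{-\kappa},\qquad\eta=r^{\kappa/2},\qquad\rho=c_0r^d,\qquad D=\begin{cases}1&\text{in Case I,}\\ r^{1-v}&\text{in Case II,}\end{cases}\qquad u=r/D.$$
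Here $c_0$ is a small power of 2, and $C_0$ is a large constant chosen after $c_0$. In both cases $\max(1,N\rho^d)D^2\le1$.

Split the sample into three nearly equal parts. We shall discard $O(r^{-d^2})$ events, each of probability $O(r^{d^2+1})$ by the Chernoff and sub-Gaussian tail bounds once $C_0$ is large. As the loss is bounded, it suffices to obtain an error $O(r)$ outside these events.

*Step 1: the levels.* Fix a grid, independent of $n$, whose impure bins have total measure less than $\delta/4$. Using the first part of the sample, we may assume that the mean mark in each bin is within $\eta/4$ of the average of $z$ there. Call $t\in[0,1]$ *popular* if the bins with mean mark within $\eta/4$ of $t$ have total measure at least $\delta/2$.

Each region has measure at least $\delta$, so every level is popular. Every popular number is supported by some pure bin, so it is within $\eta/2$ of a level. We can therefore choose a set $\mathcal G\subset[0,1]$ of at most $M$ points with every popular number within $\eta$ of $\mathcal G$. Condition on $\mathcal G$, and let $z^\circ$ be $z$ rounded to a nearest element of $\mathcal G$. Then $|z-z^\circ|\le\eta$.

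Split $\mathcal G$ at every gap of length at least $r$. This gives *clusters* $\mathcal C_1>\mathcal C_2>\cdots$, each of diameter at most $Mr$.

*Step 2: reduction to tests.* Fix an $r$-bin $A$. Let $W_0=A$, and let $W_{j+1}$ be the union of the $r$-bins that meet or touch $W_j$. For each cluster $\mathcal C$ and each $j\le2M$ we shall construct a test with the following property.

(T) *Suppose $z^\circ\le\max\mathcal C$ on $W_{j+2}$. The test says yes if $z^\circ$ takes a value in $\mathcal C$ on $W_j$, and says no if it takes no such value on $W_{j+1}$.*

Apply the tests to $\mathcal C_1,\mathcal C_2,\dots$ in turn, with $j=2(M-i)$ for $\mathcal C_i$, and stop at the first yes. The supposition in (T) is trivial for $i=1$, and the successive negative answers establish it for the later tests. Some test must say yes. If $U_A$ is the maximum of its cluster, then
$$\max_Az^\circ\le U_A\le\max_{W_{2M}}z^\circ+Mr.$$
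Reversing the gray scale gives $U_A'$ with $\min_{W_{2M}}z^\circ-Mr\le U'_A\le\min_Az^\circ$. Let $\hat z$ equal $U_A$ on one half of $A$ and $U'_A$ on the other. Then $z$ and $\hat z$ bracket each other within $Cr$, and Lemma 1 gives the result.

It remains to construct the tests. Put $a=\min\mathcal C$ and assume the supposition in (T).

*Step 3: screening out distant levels.* In Case I, keep every $\rho$-bin of $W_{j+1}$. In Case II, for each such bin $Q$ let $Q^+\subset W_{j+2}$ be the union of $Q$ and the $\rho$-bins touching it. Since $n\rho^dD^2\ge C_0c_0^d\log(1/r)$, the second part of the sample estimates the average of $z$ on $Q^+$ within $D/2$. Keep $Q$ if this estimate is at least $a-D$. Let $V$ be the union of the kept bins, and condition on $V$.

We have
$$z^\circ\ge a-C_1D\ \text{ on }V,\qquad C_1=\max\{1,\,3^d(M+2)/\delta\}. \tag{9}$$
This is trivial in Case I. In Case II, if $Q$ is kept, the nonnegative function $\max\mathcal C-z^\circ$ has average at most $(M+2)D$ on $Q^+$. By (B3), each value it takes on $Q$ occupies a proportion at least $\delta3^{-d}$ of $Q^+$, and (9) follows.

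Also, a point of $W_{j+1}$ with $z^\circ\in\mathcal C$ belongs to $V$ if it is farther than $2\sqrt d\rho$ from $\Gamma$. So if $\mathcal C$ occurs on $W_j$, then (B1) and (B3) give, for small $c_0$,
$$\mathrm{Leb}\{x\in V:z^\circ(x)\in\mathcal C\}\ge\delta r^d-2\sqrt dL\rho\ge\delta r^d/2. \tag{10}$$

Let $b_1>\dots>b_q$ be the elements of $\mathcal G$ in $[a-C_1D,a)$, so that $q\le p+1$. If $q=0$, say yes exactly when $V\ne\emptyset$; this satisfies (T) by (9) and (10). Otherwise put $D_i=a-b_i\ge r$ and
$$F=r^{-d}\int_V\prod_{i=1}^q\frac{z^\circ(x)-b_i}{D_i}\,dx.$$
The integrand is at least 1 where $z^\circ\in\mathcal C$, and vanishes elsewhere on $V$. Thus $F\ge\delta/2$ when (T) demands yes, and $F=0$ when it demands no. It suffices to estimate $F$ within $\delta/5$.

*Step 4: the statistic.* Put $s=r/D_q\in[u/C_1,1]$ and $\Omega=D_1\cdots D_q$. For $1\le i<q$, let $\rho_i$ be the power of 2 in $(\rho s^i/2,\rho s^i]$, and write $m_i=N\rho_i^d$ and $\bar m_i=\max(1,m_i)$. Let $J$ be the number of these indices with $m_i\ge1$.

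From the third part of the sample retain a Poisson($n/4$) number of observations, discarding the event that too few are available. Random splitting gives at least $cC_0\log(1/r)$ independent marked Poisson samples of intensity $N$. Take $J+1$ of them, $\Xi_0,\dots,\Xi_J$. For $1\le i\le J$, let $Q_i(x)$ be the $\rho_i$-bin of $x$ and put
$$g_i(x)=\frac1{m_i}\sum_{(X,Y)\in\Xi_i,\ X\in Q_i(x)}(Y-b_i).$$
Let $\Phi$ be the polynomial with $E\Phi(t+\xi)=\prod_{i>J}(t-b_i)$ for all $t$. It is obtained by replacing powers with Hermite polynomials, and its coefficients are bounded. Define
$$T=\frac1{Nr^d\Omega}\sum_{(X,Y)\in\Xi_0,\ X\in V}\Phi(Y)\prod_{i\le J}g_i(X).$$

*Step 5: the bias.* Let $z_i(x)$ be the average of $z$ on $Q_i(x)$ for $i\le J$, and let $z_i=z$ for $i>J$. Define $z_i^\circ$ in the same way. Then
$$ET=r^{-d}\int_V\prod_{i=1}^q\frac{z_i-b_i}{D_i}.$$
All the numerators are $O(D_q)$ on $V$. Replacing $z_i$ by $z_i^\circ$ therefore changes this expression by at most $C\eta D_q^{q-1}/\Omega\le C(\eta/r)u^{-p}$. This equals $Cr^{d/2}$ in Case I and $Cr^{d^2/2-v-pv}$ in Case II, so it tends to zero by (3).

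After the replacement, the difference between this integrand and that of $F$ is
$$\sum_{i\le J}\ \prod_{l<i}\frac{z_l^\circ-b_l}{D_l}\cdot\frac{z_i^\circ-z^\circ}{D_i}\cdot\prod_{l>i}\frac{z^\circ-b_l}{D_l}.$$
The last product is bounded by a constant. Indeed, it vanishes if $z^\circ=b_l$ for some $l>i$, and otherwise all its factors lie in $[0,M+1]$. The first $i$ factors are together at most $Cs^{-i}$ in absolute value. Moreover, the $i$-th term vanishes on pure $\rho_i$-bins. By (B1),
$$|ET-F|\le o(1)+Cr^{-d}\sum_{i\le J}\rho_is^{-i}\le o(1)+Cc_0,$$
with $C$ independent of $c_0$. We now fix $c_0$ so that (10) holds and the bias is at most $\delta/10$ for large $n$.

*Step 6: the variance.* We have $\bar m_iD_q^2\le C$. On $V$, $|Eg_i|\le CD_q$ and $\mathrm{Var}\,g_i\le2/m_i$, so $Eg_i^2\le C/m_i$. Put
$$\Lambda=Nr^d\Omega^2\prod_{i<q}\bar m_i .$$
The variance formula for Poisson sums gives $E\,\mathrm{Var}(T\mid g_1,\dots,g_J)\le C/\Lambda$. The conditional mean is
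$$\frac1{r^d\Omega}\int_V\prod_{i>J}(z-b_i)\prod_{i\le J}g_i .$$

The values of this integrand at $x$ and $x'$ are independent if the points share none of the bins $Q_i$. Suppose they share $Q_i$ exactly for $i\le l$, where $1\le l\le J$. The covariance is then at most $CD_q^{2(q-l)}\prod_{i\le l}m_i^{-1}$ in absolute value, and such pairs have measure at most $Cr^dm_l/N$. Their contribution to the variance is at most
$$\frac{C}{Nr^d\Omega^2}\,D_q^{2(q-l)}\prod_{i<l}m_i^{-1}\le\frac C\Lambda,$$
because $D_q^2\le C/\bar m_i$ for $i=l,\dots,q-1$. Thus $\mathrm{Var}\,T\le C/\Lambda$.

We check that $\Lambda\ge c$. Since $\Omega\ge r^q/s$,
$$\Lambda\ge Nr^{d+2}s^{-2}\prod_{i<q}(r^2\bar m_i).$$
In Case I this is at least $Nr^{d+2p+2}=1$. In Case II we have $Nr^{d^2+2}=u^2$, so $r^2\bar m_i\ge c\max(r^2,u^2s^{di})$. These maxima are at most 1, so we may extend the product:
$$\Lambda\ge cNr^{d+2}s^{-2}\prod_{i=1}^p\max(r^2,u^2s^{di}).$$
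The factor $i=1$ multiplied by $s^{-2}$ is at least $u^2s^{d-2}\ge cu^{-2}r^{(2+d)v}$, and $(2+d)v\le2$ by (3). Each other factor is at least $cr^{\min\{2,(2+di)v\}}$. By (2),
$$\Lambda\ge cNr^{d+2}u^{-2}r^{d(d-1)}=c.$$

So $\mathrm{Var}\,T$ is bounded by a constant independent of $C_0$, and we have at least $cC_0\log(1/r)$ independent copies of $T$. Average them in groups of a large fixed size and take the median of the averages. By the Chebyshev and Hoeffding inequalities, for large $C_0$ this median is within $\delta/10$ of $ET$, except with probability $O(r^{d^2+1})$. Say yes when it exceeds $\delta/4$. This test satisfies (T). $\square$

**Corollary:** *Let $d,M\ge2$, $0<\delta\le\delta_0(d,M)$ and $L\ge L_0(d,M)$. Then*
$$\mathcal R_n=n^{-1/\kappa(d,M)+o(1)}.$$
*The median estimator has risk $O((\log n/n)^{1/(d^2+2)})$ on every class $\mathcal Z_M(\delta,L)$. For each $\alpha>1/(d^2+2)$ there is such a class on which no estimator has risk $O(n^{-\alpha})$.*

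*Proof:* Combine Theorems 1(b), 2 and 3, and recall that $\kappa(d,M)\to d^2+2$ as $M\to\infty$. $\square$

## 5 Concluding Remarks

With exact marks, standardness gives the same rate as the cone condition. With noise the two conditions separate. Under the cone condition every tone has a solid patch of proportional size near each of its points. Under (B1) and (B3) a tone can be broken into small pieces throughout a window, and the other tones can imitate it. In the construction of Section 3, each additional tone permits one more scale of imitation and adds one term to equation (2).

Our lower bound is a minimax statement. Its images have contrasts that shrink with $n$, and it makes no claim about a single fixed image or about levels separated by a fixed gap. We have determined the exponent of the risk but not the factor $n^{o(1)}$. We also leave open the exponent under shape constants stricter than $\delta_0,L_0$, and adaptation to unknown $M$, $\delta$ and $L$.

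## References

Baíllo, A. and Cuevas, A. (2006). Image estimators based on marked bins. *Statistics*, 40, 277-288.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.*, 37, 157-183.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 1012-1041.

Cuevas, A. and Fraiman, R. (1998). On visual distances in density estimation: the Hausdorff choice. *Statist. Prob. Letters*, 40, 333-341.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2844-2870.

Henneuse, H. (2024). A geometric approach for multivariate jumps detection. arXiv:2410.03231.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

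Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 2, 161-162.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 485-507.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Kung, J. P. S. and Yan, C. (2003). Gončarov polynomials and parking functions. *J. Combin. Theory Ser. A*, 102, 16-37.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221-253.

Mandelbrot, B. B. (1974). Intermittent turbulence in self-similar cascades: divergence of high moments and dimension of the carrier. *J. Fluid Mech.*, 62, 331-358.

Marron, J. S. and Tsybakov, A. B. (1995). Visual error criteria for qualitative smoothing. *J. Amer. Statist. Assoc.*, 90, 499-507.

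Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335-421.

Weyl, H. (1916). Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.*, 77, 313-352.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 1981-2007.
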